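# Sharp bounds on the number of I-reductions and II-reductions of a clarified formal decision context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Qin obtain the attribute reductions that preserve I-decision rules or II-decision rules as the terms of a disjunctive normal form. We determine how many terms there can be when no conditional attribute is repeated. The number of conditional attributes is otherwise unrestricted, and contexts need not be canonical. If the object-oriented concept lattice has $\ell$ elements, there are at most $11^{(\ell-1)/6}$ reductions. This bound is attained when $\ell\equiv1\pmod 6$, and we find the exact maximum for every $\ell\ge24$. With $n$ objects the maximum is $11^{(1/6+o(1))\binom{n}{\lfloor n/2\rfloor}}$. With $n$ objects and $k$ decision attributes its binary logarithm is $(\frac12+o(1))(n-k)^2\binom{k}{\lfloor k/2\rfloor}$, provided that $k$ and $n-k$ tend to infinity. We also give a listing algorithm whose running time matches the first bound up to a polynomial factor.

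**Keywords:** formal concept analysis, formal decision context, object-oriented concept lattice, attribute reduction, extremal set theory

## 1. Introduction

Formal concept analysis, founded by Wille [1], represents a binary table of objects and attributes by a lattice of concepts. Modal operators yield two further lattices from the same table, those of property-oriented concepts [2] and object-oriented concepts [3].

An attribute reduction is a minimal set of columns from which some chosen information can still be recovered. The usual way to find all reductions is to build a discernibility matrix and expand its Boolean function into disjunctive normal form [4]. If the whole concept lattice is to be kept and no two columns are equal, there is only one reduction [5].

A formal decision context (Fdc) has conditional and decision attributes, and one asks only that the rules between them be kept [6]. Ren et al. [7] introduced rules with an object-oriented concept as premise and a formal concept as conclusion. Hu and Qin [8] call these I-decision rules, and they also study II-decision rules, whose conclusions are property-oriented concepts. They compute the rules and a discernibility matrix in time polynomial in the sizes of the table and its lattices. They give no bound for the final expansion, which produces the I-reductions or II-reductions. No improvement of that step can take less time than the number of reductions, so we ask how large this number can be.

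Suppose that no conditional attribute is repeated. Let $n$ be the number of objects, $k$ the number of decision attributes and $\ell$ the number of object-oriented concepts of the conditional context. Put $W_n=\binom n{\lfloor n/2\rfloor}$.

The best earlier bounds known to us are general ones. Sperner's theorem allows at most $W_m$ reductions on $m$ attributes. This is tight for keys of relations [9], and listing the reducts of a decision table likewise takes exponential time [10]. Since $m\le\ell$, it gives a bound of order $2^\ell/\sqrt\ell$. Moreover, no attribute of an I-reduction is the union of two others. Balogh and Wagner [11] proved that there are $2^{(1+o(1))W_n}$ such union-free families on $n$ points, which gives a bound in terms of $n$.

We show that in both bounds the correct base is $11^{1/6}=1.4913\ldots$ instead of $2$, and we determine the effect of $k$.

- For given $\ell\ge24$, the maximum number of I-reductions is found exactly. It is $11^{(\ell-1)/6}$ when $6$ divides $\ell-1$ (Theorem 3.5).
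- For given $n$, the maximum is $11^{(1/6+o(1))W_n}$ (Theorem 3.7).
- For given $n\ge4$ and $1\le k<n$, the binary logarithm of the maximum is $\Theta((n-k)^2W_k)$. The constant tends to $1/2$ when $k$ and $n-k$ tend to infinity (Theorem 3.8).

The examples for the last two results have exponentially many conditional attributes.

The first result is analogous to the Moon–Moser theorem on maximal cliques [12]. The other two upper bounds use Lubell's method of counting chains [13], and our Lemma 2.3 is close in spirit to the arguments for union-free families in [14, 11]. The construction in Theorem 3.7 adapts the packing of incomparable copies of a poset due to Katona and Nagy [15] and Dove and Griggs [16]. Minimal covers of a single set were counted by Hearne and Wagner [17].

Section 2 fixes the notation. Section 3 gives the algorithm and the three bounds for I-reductions, Section 4 treats II-reductions, and Section 5 lists remaining questions.

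## 2. Preliminaries

Throughout, $\log$ is the binary logarithm and $\alpha=11^{1/6}$.

### 2.1. Formal decision context and I-reduction

**Definition 2.1.** An Fdc $\mathfrak C=(U,M,I,N,J)$ consists of finite nonempty sets $U$ of objects, $M$ of conditional attributes and $N$ of decision attributes, with relations $I\subseteq U\times M$ and $J\subseteq U\times N$. The *extent* of an attribute is the set of objects that have it. The Fdc is *clarified* if distinct conditional attributes have distinct extents.

All Fdcs below are clarified. Otherwise, copying a column could increase the number of reductions without limit while $n$, $k$ and $\ell$ stay fixed. We use the same letter for an attribute and its extent.

A concept is determined by its extent. The extents of the object-oriented concepts of $(U,M,I)$ form the family $\mathcal O$ of all unions of conditional attributes, including $\emptyset$. The extents of the formal concepts of $(U,N,J)$ form the family $\mathcal Y$ of all intersections of decision attributes, including $U$. Thus $n=|U|$, $k=|N|$ and $\ell=|\mathcal O|$. For $X\subseteq U$, let $\overline X$ be the least member of $\mathcal Y$ containing $X$.

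**Definition 2.2** [7, 8]. An *I-decision rule* is a pair $O\to Y$ with $O\in\mathcal O$, $Y\in\mathcal Y$ and $O\subseteq Y$. A set $E\subseteq M$ is *I-consistent* if, for every such rule, the Fdc with conditional attributes $E$ has a rule $O'\to Y'$ with $O\subseteq O'\subseteq Y'\subseteq Y$. An *I-reduction* is a minimal I-consistent set. The number of I-reductions is denoted by $\rho(\mathfrak C)$.

The largest premise for the conclusion $Y$ is $O_Y=\bigcup\{a\in M:a\subseteq Y\}$. Hence, as in [8, Theorem 3.12], $E$ is I-consistent if and only if
$$\bigcup\{a\in E:a\subseteq Y\}=O_Y\quad\text{for all }Y\in\mathcal Y.\tag{1}$$

We admit the conclusion $Y=U$. It is admitted in Theorem 3.12 and Example 3.15 of [8], although Definition 3.2 there excludes it. Remark 3.9 shows that this choice does not affect the three extremal theorems.

An Fdc is *canonical* if neither of its two tables has an empty or full row or column. This is assumed in [8]. We do not assume it, but we indicate when our examples satisfy it.

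### 2.2. Chains of subsets

We use the following consequence of Lubell's inequality [13]. An antichain of subsets of size at most $j$ of a $v$-element set has at most $\max_{i\le j}\binom vi$ members.

Let $\Omega$ be a set of large size $m$. Call $X\subseteq\Omega$ *central* if $\bigl||X|-m/2\bigr|\le\sqrt{m\ln m}$. By Hoeffding's inequality, at most $2^{m+1}/m^2=o(W_m)$ subsets are not central.

Order $\Omega$ uniformly at random, and call its first $\lceil m/2-\sqrt{m\ln m}\rceil$ elements the *head*. Every central initial segment contains the head. Any given set $X$ is an initial segment with probability at least $1/W_m$. If $X$ is central, then conditionally on this event each of its elements is outside the head with probability at most $\varepsilon_m=4\sqrt{(\ln m)/m}$. Thus, for central $X$ and $Z\subseteq X$,
$$\Pr[X\text{ is an initial segment and }Z\subseteq\text{head}]\ge\frac{1-|Z|\varepsilon_m}{W_m}.\tag{2}$$

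**Lemma 2.3.** Fix $z$, and let $g\ge1$. Let $\mathcal G$ be a family of subsets of $U$ in which every member $X$ has a *mark* $Z_X\subseteq X$ of size at most $z$. Suppose that $s\le g$ for every chain $X_1\subsetneq\dots\subsetneq X_s$ in $\mathcal G$ whose marks are all contained in $X_1$. Then $|\mathcal G|\le(1+o(1))gW_n$ as $n\to\infty$, uniformly in $g$.

*Proof.* Order $U$ at random. Consider the central members of $\mathcal G$ that are initial segments and whose marks lie in the head. They form a chain whose least member contains all their marks, so there are at most $g$ of them. Taking expectations and using (2), we see that $\mathcal G$ has at most $gW_n/(1-z\varepsilon_n)$ central members. It has $o(W_n)$ other members. ∎

## 3. The number of I-reductions

### 3.1. Decomposition and listing of I-reductions

For $Y\in\mathcal Y$ define
$$
\begin{aligned}
P_Y&=O_Y\setminus\bigcup\{O_{Y'}:Y'\in\mathcal Y,\ Y'\subsetneq Y\},\\
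M_Y&=\{a\in M:a\subseteq Y,\ a\cap P_Y\ne\emptyset\},\\
H_Y&=\{X:a\subseteq X\subseteq O_Y\text{ for some }a\in M_Y\},\\
C_Y&=\{X\subseteq U:\overline X=Y\}.
\end{aligned}
$$
The set $P_Y$ consists of the objects in the largest premise for $Y$ that lie in no premise for a stronger conclusion. Restricted to $\mathcal O$, the families $C_Y$ give the classes of the relation $R_1$ in [8].

Call $Y$ *active* if $P_Y\neq\emptyset$. In that case $H_Y$ contains $O_Y$ and is closed under pairwise unions. By definition,
$$Y'\subsetneq Y\ \Longrightarrow\ O_{Y'}\cap P_Y=\emptyset,\ \text{ and hence }\ P_{Y'}\cap P_Y=\emptyset.\tag{3}$$
If $a\in M_Y$, then $\overline a\subseteq Y$ and $O_{\overline a}\supseteq a$ meets $P_Y$, so $\overline a=Y$. Therefore
$$M_Y\subseteq H_Y\subseteq C_Y.\tag{4}$$
In particular, the families $H_Y$ are pairwise disjoint.

A *cover* of a set $P$ is a family of sets whose union contains $P$. It is minimal exactly when each member has a *private point*, that is, a point of $P$ lying in no other member. Let $r_Y$ be the number of minimal covers of $P_Y$ by members of $M_Y$. If $Y$ is not active, then $r_Y=1$.

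**Theorem 3.1.** The I-reductions are exactly the unions $\bigcup_YE_Y$, where each $E_Y\subseteq M_Y$ is a minimal cover of $P_Y$. Consequently $\rho(\mathfrak C)=\prod_{Y\in\mathcal Y}r_Y$.

*Proof.* The families $M_Y$ are disjoint, so it suffices to show that (1) holds if and only if $E\cap M_Y$ covers $P_Y$ for every $Y$.

If (1) holds and $x\in P_Y$, then $x\in a\subseteq Y$ for some $a\in E$, and this $a$ belongs to $M_Y$. Conversely, assume the covering condition and let $x\in O_Y$. Choose a minimal $Y'\subseteq Y$ in $\mathcal Y$ with $x\in O_{Y'}$. Then $x\in P_{Y'}$, so $x\in a\subseteq Y'\subseteq Y$ for some $a\in E$. ∎

**Example 3.2.** We write sets of objects as strings. The Fdc in Table 1 of [8] has conditional attributes $a=135$, $b=245$, $c=35$, $d=24$, $e=3$ and $f=4$. Its active extents are $4$, $235$, $1235$ and $2345$, for which $P_Y$ is $4$, $35$, $1$ and $2$. The first three have the unique minimal covers $\{f\}$, $\{c\}$ and $\{a\}$. The last has the covers $\{b\}$ and $\{d\}$. This recovers the reductions $\{a,b,c,f\}$ and $\{a,c,d,f\}$.

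We next represent minimal covers by paths. Golovach et al. [18] use a similar device for minimal dominating sets.

For active $Y$, write $M_Y=\{a_1,\dots,a_m\}$. The directed graph $\Gamma_Y$ has nodes $(i,A,Z)$, where $0\le i\le m$ and $A,Z\in\mathcal O$. Its arcs are

- $(i-1,A,Z)\to(i,A,Z)$, which omits $a_i$;
- $(i-1,A,Z\cup a_i)\to(i,A\cup a_i,Z)$, which takes $a_i$ and is present only if $P_Y\not\subseteq A\cup Z$.

A *complete path* runs from a node $(0,\emptyset,Z)$ with $P_Y\subseteq Z$ to a node $(m,A,\emptyset)$.

> **Algorithm 1.** Listing all I-reductions
>
> **Input:** a clarified Fdc. **Output:** its I-reductions.
>
> 1. Compute $\mathcal O$ and the table of unions $O\cup a$ for $O\in\mathcal O$ and $a\in M$.
> 2. Compute the active extents $Y$, together with $P_Y$ and $M_Y$.
> 3. Build each $\Gamma_Y$ and delete the nodes that lie on no complete path.
> 4. For each choice of one complete path in every $\Gamma_Y$, output the attributes taken.

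**Theorem 3.3.** Algorithm 1 lists every I-reduction once. Steps 1–3 take time $O(|M|(\ell^2+n\ell+nk))$, and Step 4 takes time $O(|M|)$ per reduction.

*Proof.* At a node $(i,A,Z)$ of a complete path, $A$ is the union of the attributes taken so far and $Z$ is the union of those taken later. The path is therefore determined by the attributes it takes. The condition on its first node says that they cover $P_Y$. The conditions on its arcs say that each has a private point. Thus complete paths correspond bijectively to minimal covers, and Theorem 3.1 gives correctness.

Step 1 takes time $O(n|M|\ell)$ if the sets are stored in a trie. By (4), every active extent is some $\overline a$, and
$$P_Y=\bigcup\{a:\overline a=Y\}\setminus\bigcup\{a:\overline a\subsetneq Y\}.$$
So Step 2 takes time $O(nk|M|+n|M|^2)$, where $|M|\le\ell$. The graphs have total size $O(|M|\ell^2)$. After Step 3 a depth-first search meets no dead ends, which gives the bound for Step 4. ∎

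### 3.2. The maximum for a given lattice size

Define $\beta(1),\dots,\beta(7)$ to be $1,2,3,4,7,11,16$, and put $\beta(c)=0.9\,\alpha^c$ for $c\ge8$. Then $\beta(c)\le\alpha^c$ and $\beta(c+1)\ge\beta(c)+1$ for all $c$.

**Lemma 3.4.** Let $K$ be a family of $c\ge1$ sets that is closed under pairwise unions, and let $P\ne\emptyset$. Let $r$ be the number of minimal covers of $P$ by members of $K$.

1. Each such cover has at most $\log(c+1)$ members, and $r\le(c+1)^{\log(c+1)}$.
2. $r\le\beta(c)$.

*Proof.* (1) If a minimal cover has $j$ members, their private points show that the $2^j-1$ nonempty subfamilies have distinct unions. Hence $2^j\le c+1$. The bound on $r$ follows because $K$ has at most $(c+1)^j$ subfamilies of size at most $j$.

(2) We may assume that a cover exists. Let $Q$ consist of the members of $K$ that do not contain $P$, and put $p=|Q|\le c-1$. Let $h$ be the number of minimal covers contained in $Q$. Then $r=c-p+h$. Since $\beta$ increases by at least $1$ at each step, it suffices to prove
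$$1+h\le\beta(p+1).\tag{5}$$

This holds whenever $h\le\binom p2$. Indeed, for $p=0,\dots,7$ the values of $1+\binom p2$ are $1,1,2,4,7,11,16,22$, and $\beta(8)>22$. From $p=7$ onwards, consecutive values have ratio at most $4/3<\alpha$.

Let $j$ be the largest size of a minimal cover. We may now assume $j\ge3$. The unions of the proper nonempty subfamilies of such a cover lie in $Q$, so $p\ge2^j-2$.

Let $T$ be the set of maximal members of $Q$, and put $v=|Q\setminus T|$. A minimal cover of size $j$ has $j$ subfamilies of size $j-1$. Their unions lie in $Q$, and any two of these unions cover $P$. They therefore lie below distinct members of $T$, so $v\le p-j$.

Suppose that a minimal cover in $Q$ contains $X\in T$. It also contains some $X'\not\subseteq X$. By maximality $X\cup X'\notin Q$, so the cover is $\{X,X'\}$. There are $\binom p2-\binom v2$ pairs meeting $T$. At least $v$ of them consist of comparable sets and so are not covers. The minimal covers avoiding $T$ form an antichain. Hence
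$$h\le\binom p2-\binom{v+1}2+\max_{i\le j}\binom vi.\tag{6}$$
A largest minimal cover avoids $T$, so $v\ge3$. For $3\le v\le6$, inequality (6) gives $h\le\binom p2$. We may thus assume $v\ge7$, and so $p\ge10$.

The table below bounds $1+h$ for $j=3,4,5$. For $j=3$ we use (6), the inequality $v\le p-3$, and the fact that $\binom v3-\binom{v+1}2$ increases for $v\ge7$. For $j=4$ we use (6) and $v\le p-4$. For $j=5$ we apply Lubell's inequality directly to $Q$.

| $j$ | bound on $1+h$ | smallest values of $p$ | values of the bound | $\beta(p+1)$ exceeds |
|---|---|---|---|---|
| 3 | $(2p-2)+\binom{p-3}3$ | 10, 11, 12 | 53, 76, 106 | 73, 108, 162 |
| 4 | $1+\binom p2+\binom{p-4}4$ | 14, 15, 16 | 302, 436, 616 | 361, 538, 803 |
| 5 | $1+\binom p5$ | 30 | 142507 | 216000 |

From the last listed $p$ in each row onwards, increasing $p$ by one multiplies every summand by at most $13/9<\alpha$. This proves (5) for $j\le5$.

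If $j\ge6$, then $p\ge62$ and $\log(1+h)\le j\log(p+1)\le\log^2(p+2)$. At $p=62$ we have $2^{36}<\beta(63)$. For $p\ge62$ the derivative of $\log^2(p+2)$ is less than $0.28<\log\alpha$. So (5) holds in this case too. ∎

**Theorem 3.5.** Every clarified Fdc satisfies $\rho(\mathfrak C)\le11^{(\ell-1)/6}$, and equality is attained for each $\ell\equiv1\pmod6$. If $\ell\ge24$ and $\ell-1=6q+s$ with $0\le s\le5$, then the maximum of $\rho(\mathfrak C)$ over clarified Fdcs with this $\ell$ is
$$
\begin{cases}
16^s\cdot11^{q-s},&0\le s\le4,\\
7\cdot11^q,&s=5.
\end{cases}
$$

*Proof.* If $\ell=1$, the only reduction is empty. Assume $\ell>1$.

(1) *Upper bound.* For active $Y$, the family $H_Y\cap\mathcal O$ contains $M_Y$ and is closed under pairwise unions. These families are disjoint, and $\emptyset$ belongs to none of them. Apply Theorem 3.1 and Lemma 3.4, adding parts of size $1$ if necessary. We obtain positive integers $c_i$ with sum $\ell-1$ such that
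$$\rho(\mathfrak C)\le\prod_i\beta(c_i)=\alpha^{\ell-1}\prod_i\theta(c_i),\qquad\text{where }\theta(c)=\beta(c)/\alpha^c\le1.$$
This proves the first inequality, and with it the upper bound for $s=0$.

We have $\theta(5)=0.9490\ldots$, $\theta(6)=1$ and $\theta(7)=0.97535\ldots$. Every other $c$ satisfies
$$\theta(c)\le3/\sqrt{11}<0.9046<\theta(7)^4.$$
The asserted maximum equals $\alpha^{\ell-1}\theta(7)^s$ for $s\le4$ and $\alpha^{\ell-1}\theta(5)$ for $s=5$. It is always at least $\alpha^{\ell-1}\theta(7)^4$, so only partitions with all parts in $\{5,6,7\}$ need further attention.

Replacing a $5$ and a $7$ by two $6$s increases the product, so we may assume that $5$ and $7$ do not both occur. For $s\ge1$ there are then at least $s$ sevens or at least $6-s$ fives. The bound follows from $\theta(5)^2<\theta(7)^4$ and $\theta(7)^5<\theta(5)$.

(2) *Construction.* Write $\ell-1=c_1+\dots+c_b$, using $s$ sevens and $q-s$ sixes if $s\le4$, and one five and $q$ sixes if $s=5$. This is possible when $\ell\ge24$ or $s=0$. Take disjoint sets $B_i$ of size $c_i-1$, and put $Y_i=B_1\cup\dots\cup B_i$ and $U=Y_b$. The decision attributes have extents $Y_1,\dots,Y_b$. The conditional attributes of level $i$ are
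$$Y_i\quad\text{and}\quad Y_i\setminus\{x\}\quad(x\in B_i).$$
Two distinct attributes of level $i$ have union $Y_i$, and attributes of different levels are nested. Hence $\mathcal O=M\cup\{\emptyset\}$ has $\ell$ members.

Here $P_{Y_i}=B_i$, and $M_{Y_i}$ consists of the attributes of level $i$. The minimal covers of $B_i$ are $\{Y_i\}$ and all pairs of the other attributes of that level. Thus $r_{Y_i}=1+\binom{c_i-1}2=\beta(c_i)$, as required. ∎

**Remark 3.6.** In this construction $|U|$, $|M|$, $|N|$ and $|\mathcal Y|$ are all less than $\ell$. Every method that writes out the reductions one by one therefore needs $\Omega(11^{\ell/6})$ steps, even if both lattices are supplied. Algorithm 1 meets this bound up to a polynomial factor.

For $b\ge2$ the construction can be made canonical. Delete the conditional attribute $U$, and replace the decision attribute $U$ by $B_b$. The family $\mathcal O$ is unchanged, and the new members $B_b$ and $\emptyset$ of $\mathcal Y$ contain no conditional attribute. Only $r_U$ changes, and it falls by one. So for $\ell\ge24$, canonical Fdcs attain at least $6/7$ of the maximum.

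### 3.3. The maximum for a given number of objects

Since $\ell\le2^n$, Theorem 3.5 gives $\rho(\mathfrak C)\le\alpha^{2^n}$. The true exponent is smaller by a factor of order $\sqrt n$.

**Theorem 3.7.** The maximum number of I-reductions of a clarified Fdc with $n$ objects is $11^{(1/6+o(1))W_n}$. The same holds for canonical clarified Fdcs.

*Proof.* (1) *Upper bound.* Fix an integer $c_0\ge1$ such that
$$\log^2(c+1)\le\frac{c\log\alpha}{1+\log c}\quad\text{for all }c>c_0.$$
For each active $Y$ we choose $G_Y\subseteq H_Y$ with $r_Y\le\alpha^{|G_Y|}$. Put $c=|H_Y|$. If $c\le c_0$, take $G_Y=H_Y$ and use Lemma 3.4(2).

Suppose that $c>c_0$. For $X\in H_Y$, all sets between $X$ and $O_Y$ belong to $H_Y$, so $|O_Y\setminus X|\le\log c$. Hence at least $c/(1+\log c)$ members of $H_Y$ have the same size. Take these as $G_Y$ and use Lemma 3.4(1).

Let $\mathcal G$ be the disjoint union of the families $G_Y$. The mark of $X\in G_Y$ consists of one point of $X\cap P_Y$ and, for each $X'\in G_Y$ with $X'\subsetneq X$, one point of $X\setminus X'$. It has at most $c_0$ points.

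No member $X'\subsetneq X$ of $\mathcal G$ contains this mark. For $X'\in G_Y$ this is immediate. If $X'\in G_{Y'}$ with $Y'\ne Y$, then $Y'\subsetneq Y$ by (4), and $X'\subseteq O_{Y'}$ misses $P_Y$ by (3). Lemma 2.3 with $g=1$ now gives
$$\rho(\mathfrak C)\le\alpha^{|\mathcal G|}\le\alpha^{(1+o(1))W_n}.$$

(2) *Construction.* Fix $b\ge2$, let $n$ be large, and choose disjoint five-element sets $B_1,\dots,B_b\subseteq U$. Let $\mathcal F_i$ consist of the sets $Y\subseteq U$ with
$$|Y|=\lceil n/2\rceil+i,\qquad B_i\subseteq Y,\qquad|Y\cap B_h|\le3\ \text{ for all }h<i.$$
Put $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_b$. A five-element set has $26$ subsets of size at most $3$, so $|\mathcal F_i|=(26^{i-1}32^{-i}+o(1))W_n$. Summing over $i$ gives
$$|\mathcal F|=\tfrac16\bigl(1-(13/16)^b+o(1)\bigr)W_n.$$
The decision attributes are the members of $\mathcal F$. Each $Y\in\mathcal F_i$ also contributes six conditional attributes, namely $Y$ and the sets $Y\setminus\{x\}$ for $x\in B_i$.

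We claim that these six attributes lie in no other member of $\mathcal F$. Suppose that $Y\setminus\{x\}\subseteq Y'\in\mathcal F_h$.

- If $h>i$, then $|Y'\cap B_i|\ge4$, contrary to the definition of $\mathcal F_h$.
- If $h<i$, the sizes force $Y'=Y\setminus\{x\}$. This is impossible because $B_h\subseteq Y'$ and $B_h\not\subseteq Y$.
- If $h=i$, then $x\in Y'$. So $Y\subseteq Y'$, and the sizes give $Y'=Y$.

This proves the claim, which also shows that the Fdc is clarified.

A member of $\mathcal Y$ properly contained in $Y\in\mathcal F$ lies in a second member of $\mathcal F$, so it contains no conditional attribute. Hence $P_Y=Y$, the family $M_Y$ consists of the six attributes contributed by $Y$, and $r_Y=1+\binom52=11$. Thus $\rho(\mathfrak C)\ge11^{|\mathcal F|}$. Since $b$ is arbitrary, the lower bound follows.

For large $n$, no attribute is $\emptyset$ or $U$, and each object lies in some but not all members of $\mathcal F_1\cup\mathcal F_2$. The Fdc is therefore canonical. ∎

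### 3.4. The maximum for given numbers of objects and decision attributes

The last construction uses exponentially many decision attributes. Let $\rho(n,k)$ be the maximum of $\rho(\mathfrak C)$ over clarified Fdcs, canonical or not, with $n$ objects and at most $k$ decision attributes.

**Theorem 3.8.**

1. If $k\to\infty$ and $n-k\to\infty$, then $\log\rho(n,k)=(\frac12+o(1))(n-k)^2W_k$.
2. For all $n\ge4$ and $1\le k<n$, we have $\log\rho(n,k)=\Theta((n-k)^2W_k)$, with absolute constants.

*Proof of the upper bounds.* By repeating decision attributes we may assume $|N|=k$. Put
$$t=n-k,\qquad u=t+\lceil\sqrt t\,\rceil,\qquad u'=u+5\sqrt u.$$
We show that, as $n\to\infty$ and uniformly for $1\le k<n$,
$$\sum_Y\log r_Y\le\bigl(\tfrac12+o(1)\bigr)u'^2W_k+O(W_k).\tag{7}$$
Since $u'=t+O(\sqrt t)$, this gives both upper bounds. In part 2, the finitely many small values of $n$ only affect the constant. Call an active extent $Y$ *small* if $|C_Y|\le2^u$, and *large* otherwise.

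*Step 1: large extents contribute $O(W_k)$.* Fix an integer $v>u$, and consider the active $Y$ with $2^{v-1}<|C_Y|\le2^v$. For each of them choose $x_Y\in P_Y$.

If $X\in C_Y$, then every set between $X$ and $Y$ is in $C_Y$. Hence $|Y\setminus X|\le v$, and at least half of the members of $C_Y$ contain $x_Y$. We can therefore choose at least $2^{v-2}/(v+1)$ members of $C_Y$ that have equal size and contain $x_Y$. Give each the mark $\{x_Y\}$.

Let $X_1\subsetneq\dots\subsetneq X_s$ be chosen sets whose marks lie in $X_1$. Their closures satisfy $Y_1\subsetneq\dots\subsetneq Y_s$. By (3), the points $x_{Y_2},\dots,x_{Y_s}$ are distinct and lie in $Y_1\setminus O_{Y_1}$. Since $O_{Y_1}\in C_{Y_1}$, we get $s\le v+1$.

For large $n$, Lemma 2.3 bounds the number of chosen sets by $2(v+1)W_n$. So at most $8(v+1)^22^{-v}W_n$ extents belong to this value of $v$. Each has $\log r_Y\le(v+1)^2$ by Lemma 3.4(1). Since $W_n\le2^tW_k$, the total over all $v>u$ is $O(u^42^{t-u}W_k)=O(W_k)$.

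*Step 2: one small extent.* Let $Y$ be small, and put $\lambda=\lambda_Y=\log|H_Y|\le u$. Let $j=j_Y$ be a most frequent size among the covers counted by $r_Y$. Every such size lies between $1$ and $\min(|P_Y|,\lambda+1)$. We claim that the number of these covers of size $j$ is at most
$$\min\bigl(2^{j\lambda},\ 2^{2\lambda+j(\lambda-j+1)}\bigr).$$

Only the second bound for $j\ge2$ needs proof. Given a minimal cover $a_1,\dots,a_j$, choose private points $z_1,\dots,z_j$ and let $Z$ be the set of these points. The set $X_i=(O_Y\setminus Z)\cup\{z_i\}$ contains $a_i$, so it belongs to $H_Y$. Since $Z=O_Y\setminus(X_1\cap X_2)$, there are at most $2^{2\lambda}$ possibilities for $Z$.

Now fix $Z$ and $z\in Z$. Adding subsets of $Z\setminus\{z\}$ to the sets $a\in H_Y$ with $a\cap Z=\{z\}$ produces distinct members of $H_Y$. So there are at most $2^{\lambda-j+1}$ such sets $a$. The cover consists of one of them for each $z\in Z$, and the claim follows.

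Using $\min(j^2,2u)\le j\sqrt{2u}$ and $\log(u+1)\le2\sqrt u$, we obtain
$$\log r_Y\le\log(u+1)+j(\lambda-j+1)+\min(j^2,2u)\le j_Yw_Y,\tag{8}$$
where $w_Y=\lambda_Y-j_Y+5\sqrt u>0$. For each small $Y$, fix a set $Z_Y\subseteq P_Y$ of size $j_Y$.

*Step 3: one chain of small extents.* Let $Y_1\subsetneq\dots\subsetneq Y_s$ be small and let $A\subseteq U$. Assume that $u\ge n$ or $A\subseteq Y_1$. We claim that
$$\sum_{i=1}^s|Z_{Y_i}\cap A|\,w_{Y_i}\le u'^2/2.\tag{9}$$

Put $e_i=|Z_{Y_i}\cap A|$ and $\sigma_i=e_i+\dots+e_s$, with $\sigma_{s+1}=0$. By (3), the set $D_i=\bigcup_{h>i}(Z_{Y_h}\cap A)$ has $\sigma_{i+1}$ points and is disjoint from $O_{Y_i}$.

If $u\ge n$, then $\lambda_{Y_i}\le|O_{Y_i}|\le u-\sigma_{i+1}$. If $A\subseteq Y_1$, then adding subsets of $D_i$ to members of $H_{Y_i}$ produces distinct members of $C_{Y_i}$, so again $\lambda_{Y_i}\le u-\sigma_{i+1}$.

Since $e_i\le j_{Y_i}$, we have $0<w_{Y_i}\le u'-\sigma_i$. The sum in (9) is therefore at most
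$$\sum_i(\sigma_i-\sigma_{i+1})(u'-\sigma_i)\le\int_0^{u'}(u'-x)\,dx=u'^2/2.$$

*Step 4: averaging over chains.* For $X\subseteq U$ put $X^*=\{d\in N:X\not\subseteq d\}$. If $Y\in\mathcal Y$, then $X\subseteq Y$ if and only if $X^*\subseteq Y^*$. In particular, $Y\mapsto Y^*$ is injective on $\mathcal Y$. Order $N$ at random. The small extents $Y$ for which $Y^*$ is an initial segment form a chain.

If $u\ge n$, apply (9) to this chain with $A=U$. Each small $Y$ occurs with probability at least $1/W_k$. Taking expectations gives $\sum j_Yw_Y\le W_ku'^2/2$, where the sum is over the small extents.

Suppose that $u<n$. Then $k>\sqrt t$, so $n\le k^2+k$ and $k\to\infty$. Call an object $x$ *heavy* if $|\{x\}^*|>3\log n$. Discard each small $Y$ that contains a heavy object or for which $Y^*$ is not central. The number discarded is at most
$$n\cdot2^k/n^3+2^{k+1}/k^2=o(W_k),$$
and each of them has $\log r_Y\le(u+1)^2\le u'^2$.

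Let $A$ be the set of objects $x$ for which $\{x\}^*$ lies in the head. Whenever $Y^*$ is a central initial segment, we have $A\subseteq Y$. So (9) applies to the remaining extents on the chain. For a remaining $Y$ and $x\in Z_Y$, inequality (2) gives
$$\Pr[Y^*\text{ is an initial segment and }x\in A]\ge\frac{1-3\varepsilon_k\log n}{W_k}=\frac{1-o(1)}{W_k}.$$
Taking expectations in (9) gives $\sum j_Yw_Y\le(\frac12+o(1))u'^2W_k$, where the sum is over the remaining extents.

In both cases, (8) and Step 1 complete the proof of (7).

*Proof of the lower bounds.* Write $U=R\cup T$ with $|R|=k$ and $|T|=t$. The decision attributes are the sets $U\setminus\{y\}$ for $y\in R$, so $\mathcal Y=\{S\cup T:S\subseteq R\}$. Fix $b\ge1$ and sets $T_1\subseteq\dots\subseteq T_b=T$ with $|T_i|=\lfloor it/b\rfloor$. The conditional attributes are all sets
$$S\cup X\quad\text{with}\quad S\subseteq R,\quad|S|=\lfloor k/2\rfloor+i-1,\quad X\subseteq T_i,\quad1\le i\le b.$$

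For part 1, let $k$ and $t$ be large and let $2\le i\le b$. There are $(1+o(1))W_k$ extents $Y=S\cup T$ with $|S|=\lfloor k/2\rfloor+i-1$. For each of them $O_Y=S\cup T_i$, while $O_{Y\setminus\{y\}}=(S\setminus\{y\})\cup T_{i-1}$ for $y\in S$. Hence $P_Y=T_i\setminus T_{i-1}$.

Choose any $X_x\subseteq T_{i-1}$ for each $x\in P_Y$. The attributes $S\cup\{x\}\cup X_x$ form a minimal cover of $P_Y$, and different choices give different covers. So
$$\log r_Y\ge|T_{i-1}|\,|T_i\setminus T_{i-1}|=\Bigl(\frac{i-1}{b^2}+o(1)\Bigr)t^2.$$
Summing gives $\log\rho(n,k)\ge(\frac{b-1}{2b}-o(1))t^2W_k$, and $b$ is arbitrary.

For part 2, take $b=1$ and first assume $t\ge3$. Each of the $W_k$ extents $Y=S\cup T$ with $|S|=\lfloor k/2\rfloor$ has $P_Y=Y$. Split $T$ into $T'$ and $T''$ with $|T'|=\lceil t/2\rceil$. Choose $X_x\subseteq T''$ for each $x\in T'$, subject to $X_x=T''$ for one fixed $x$. The attributes $S\cup\{x\}\cup X_x$ form a minimal cover of $Y$. Hence
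$$\log r_Y\ge(\lceil t/2\rceil-1)\lfloor t/2\rfloor\ge t^2/9.$$
Finally, if $t\le2$, then $\log\rho(n,k)\ge\log\rho(n,n-3)\ge W_{n-3}\ge W_k/4$. ∎

For $k\ge n-1$, monotonicity in $k$ and Theorems 3.7 and 3.8 give $\log\rho(n,k)=\Theta(W_n)$. The order of $\log\rho(n,k)$ is thus determined for all $n\ge4$ and $k\ge1$.

**Remark 3.9.** If rules with conclusion $U$ are excluded, the factor $r_U$ disappears from Theorem 3.1, so all upper bounds remain valid. The lower bounds in Theorems 3.7 and 3.8 do not use this factor. In the construction for Theorem 3.5, it suffices to add one object with no attributes, which leaves $\ell$ unchanged.

## 4. The number of II-reductions

The extents of the property-oriented concepts of $(U,N,J)$ are the intersections of complements of decision attributes.

**Definition 4.1** [8]. *II-decision rules* and *II-reductions* are defined as in Definition 2.2, with these intersections in place of $\mathcal Y$.

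The II-reductions of $\mathfrak C$ are therefore the I-reductions of the Fdc $\mathfrak C^c$ obtained by complementing $J$ [8, Theorem 4.10]. In particular, Algorithm 1 applied to $\mathfrak C^c$ lists them.

**Theorem 4.2.** Theorems 3.5, 3.7 and 3.8 hold for II-reductions. Moreover, the lower bounds in Theorems 3.5 and 3.7 are attained by Fdcs whose I-reductions and II-reductions coincide.

*Proof.* The map $\mathfrak C\mapsto\mathfrak C^c$ is an involution. It preserves $n$, $k$ and $\ell$, as well as the properties of being clarified and canonical. This proves the first assertion.

For the second, take either construction and add the complement of each decision attribute to $N$. No new decision attribute contains a conditional attribute. In Theorem 3.5, every conditional attribute meets $B_1$, while the complements do not. In Theorem 3.7, conditional attributes have at least $n/2$ objects, while the complements have fewer.

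Condition (1) is thus vacuous for every new member of $\mathcal Y$, and the I-reductions do not change. The decision attributes are now closed under complementation, so the I-reductions are also the II-reductions. ∎

**Example 4.3.** The Fdc of Example 3.2 has $\ell=13$. It has two I-reductions and two II-reductions [8]. The construction in Theorem 3.5 with $c_1=c_2=6$ also has $\ell=13$, on ten objects. After the complements are added, it has $121$ reductions of each kind, and no clarified Fdc with $\ell=13$ has more.

## 5. Conclusions

For clarified formal decision contexts, the normal form produced by the method of Hu and Qin has $\Theta(11^{\ell/6})$ terms in the worst case. No method that lists the reductions can avoid this cost, and Algorithm 1 attains it up to a polynomial factor. The same base $11^{1/6}$ governs the maximum for a given number of objects. In both cases it comes from six attributes: one set together with five subsets, each missing a different point.

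Two questions remain. First, we have not determined the leading constant of $\log\rho(n,k)$ when $k$ or $n-k$ is bounded, nor how many decision attributes are needed to reach the bound of Theorem 3.7. Second, Theorem 3.1 relies on premises being closed under union and conclusions under intersection, so our proofs do not cover the other kinds of decision rules listed in [8].
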